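# A NOTE ON THE CONVERSE OF THE SUPERLINEAR CONVERGENCE THEOREM FOR GMRES

Claude

*Autonomous unpublished manuscript*

**Abstract.** For an invertible operator $\lambda I+K$ on a Hilbert space, with $K$ compact, GMRES converges q-superlinearly for every right-hand side. We ask how much of this structure can be recovered from the convergence. For any bounded invertible operator, q-superlinear convergence for every right-hand side forces the spectrum to have at most one accumulation point. It forces the form $\lambda I+K$ when the root vectors are complete and the eigenspaces are finite dimensional, and for all operators of this class we compute the worst-case q-factor exactly. Without further assumptions compactness does not follow: every admissible spectrum is carried by a cyclic counterexample.

**Key words.** Krylov subspace methods, GMRES method, q-superlinear convergence, compact operators, essential norm

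**AMS subject classifications.** 65F10, 65J10, 47A10

## 1. Introduction.

For a linear equation $Au=f$ in a Hilbert space, the superlinear convergence of Krylov subspace methods is usually derived from the compactness of $A-\lambda I$. Winther [15] did so for the conjugate gradient method. Moret [9] proved under this hypothesis that the GMRES residuals converge q-superlinearly, i.e., $\|r_n\|/\|r_{n-1}\|\to0$. Blechta [3] extended the result by bounding the upper limit of these quotients in terms of $A$ modulo compact operators, and Nguyen, Cools, and Le [12] recently obtained a two-step version. These results give sufficient conditions.

For the weaker r-superlinear convergence, $\|r_n\|^{1/n}\to0$, a converse is available. By the work of Halmos [6] and Müller [10], it holds for every $f$ exactly when the spectrum has capacity zero; see also [11]. We know of no converse for the quotients. Krein's theorem [1] relates the entries of a Jacobi matrix to the accumulation points of its spectrum, but it concerns one starting vector. One vector tells us little: a Jacobi matrix whose off-diagonal entries are small and tend to zero gives q-superlinear convergence from the first basis vector, even if its diagonal is dense in $[1,2]$.

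We therefore ask: *if GMRES converges q-superlinearly for every $f$, must $A$ be of the form $\lambda I+K$?* We also consider the $d$-step property $\|r_{n+d}\|/\|r_n\|\to0$.

The answer is affirmative for operators with complete root vectors and finite-dimensional eigenspaces. For these, the $d$-step q-factor of a generic $f$ equals the least essential norm of a residual polynomial of degree at most $d$, so that Blechta's bound is attained (Theorem 1). For an arbitrary bounded invertible operator, the $d$-step property for every $f$ allows at most $d$ accumulation points in the spectrum (Theorem 2). When $d=1$ and the spectrum is infinite, further spectral properties of $\lambda I+K$ follow (Theorem 3).

Nevertheless the general answer is negative, even for cyclic operators. Any nonempty finite set not containing zero can be the essential spectrum (Theorem 4), and no admissible spectrum forces compactness (Theorem 5). Thus, for $d=1$, the possible spectra are determined completely. We do not give an intrinsic description of all the operators involved.

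## 2. Converse results for GMRES.

Throughout, $A$ is a bounded invertible operator on a complex, separable, infinite-dimensional Hilbert space $H$. We write $\sigma(A)$ for its spectrum, $\sigma'(A)$ for the set of accumulation points of $\sigma(A)$, and $\sigma_e(A)$ for the essential spectrum. A *spectral set* is a relatively open and closed subset $E$ of $\sigma(A)$, and $H(E)$ is the range of its Riesz projection.

We use the following standard facts (see [4, Chap. XI] for the last two). The essential norm $\|T\|_e$ is the maximum of $\limsup\|Tg_k\|$ over the weakly null sequences of unit vectors. A boundary point of the spectrum which is not isolated in the spectrum belongs to the essential spectrum. If the complement of $\sigma_e(A)$ is connected, the points of $\sigma(A)\setminus\sigma_e(A)$ are isolated.

Let $\Pi_n$ be the space of polynomials of degree at most $n$, and let $\Pi_n^1=\{p\in\Pi_n:p(0)=1\}$. The norm of the $n$th GMRES residual is
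$$\rho_n(f)=\|r_n\|=\min_{p\in\Pi_n^1}\|p(A)f\|.$$
It is a continuous function of $f$. Indeed, continuity is clear where $Af,\dots,A^nf$ are independent, and elsewhere $\rho_n$ vanishes and is upper semicontinuous.

For a given $d\ge1$ we set $R_n(f)=\rho_{n+d}(f)/\rho_n(f)$, with $0/0=0$, and
$$q_d(A,f)=\limsup_{n\to\infty}R_n(f),\qquad q_d(A)=\sup_f q_d(A,f).$$
The sets $\{f:R_n(f)>\theta\}$, $\theta\ge0$, are open. For compact $Z\subset\mathbb C\setminus\{0\}$ we also set
$$\kappa_d(A)=\min_{p\in\Pi_d^1}\|p(A)\|_e,\qquad m_d(Z)=\min_{p\in\Pi_d^1}\max_{z\in Z}|p(z)|,\qquad m_d(\emptyset)=0.$$
Then $\kappa_d(A)\ge m_d(\sigma_e(A))$, and $m_d(Z)=0$ exactly when $Z$ has at most $d$ points. Moreover, $\kappa_1(A)=0$ exactly when $A=\lambda I+K$ with $K$ compact.

For $f\ne0$, let $W^{(n)}=W^{(n)}(f)=\operatorname{span}\{f,\dots,A^{n-1}f\}$, with orthogonal projection $P_n$. Let $M$ be the closure of the union of these spaces, and let $N=\dim M$. The operator is *cyclic* if $M=H$ for some $f$. We denote the Arnoldi vectors by $t_n$ and put $h_n=\|(I-P_n)At_n\|$. The identity of [9, Lemma 6] can be written as $\rho_n/\rho_{n-1}=h_n/\operatorname{dist}(At_n,AW^{(n-1)})$. Hence
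$$h_n/\|A\|\le\rho_n(f)/\rho_{n-1}(f)\le\|A^{-1}\|h_n,\qquad n\le N. \tag{2.1}$$

Finally, if seminorms $\nu_k$ on $\Pi_d$ converge pointwise to a *norm* $\nu$, then $\nu_k/\nu\to1$ uniformly on $\Pi_d\setminus\{0\}$. In particular, the $\nu_k$ are eventually norms and
$$\min_{\Pi_d^1}\nu_k\to\min_{\Pi_d^1}\nu. \tag{2.2}$$

We begin with the upper bound. For $d=1$ it is [3, (5.1)], and the weak convergence argument below appears in [12] for $d=2$.

LEMMA 1. *We have $q_d(A)\le\kappa_d(A)$.*

*Proof.* We may assume $N=\infty$. Let $p\in\Pi_d^1$. If $AM=M$, the unit vectors $r_n/\|r_n\|\in M$ tend weakly to zero, since $r_n\perp AW^{(n)}$. The inequality $\|r_{n+d}\|\le\|p(A)r_n\|$ then gives $q_d(A,f)\le\|p(A)\|_e$.

If $AM\ne M$, choose unit vectors $y_j\in A^jM\ominus A^{j+1}M$. They are orthonormal and $\langle p(A)y_j,y_j\rangle=1$, so that $\|p(A)\|_e\ge1\ge q_d(A,f)$. ∎

The next proof combines the convexity of the joint essential numerical range [8] with a minimax argument, as in the theory of GMRES for normal matrices [5].

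LEMMA 2. *If $Y\subset H$ is a closed subspace of finite codimension, then*
$$\sup\{\rho_d(g):g\in Y,\ \|g\|=1\}\ge\kappa_d(A).$$

*Proof.* Assume $\kappa_d(A)>0$. Let $\mathcal G$ be the set of Hermitian forms on $\Pi_d$ of the type $G(p)=\lim\|p(A)g_k\|^2$, with $g_k$ a weakly null sequence of unit vectors. This set is bounded, and it is closed by a diagonal argument. It is also convex. Given two such sequences, thin out the second so that $\langle A^ig_k,A^jg_k'\rangle\to0$ for $0\le i,j\le d$, and normalize $\sqrt t\,g_k+\sqrt{1-t}\,g_k'$.

Since $\|p(A)\|_e^2=\max_{\mathcal G}G(p)$, the minimax theorem gives $G\in\mathcal G$ with $G\ge\kappa_d(A)^2$ on $\Pi_d^1$. As $A$ is invertible, $G(z^jp)=0$ implies $G(p)=0$. Therefore $G$ is positive definite. Projecting the corresponding $g_k$ on $Y$ and normalizing does not change $G$, and (2.2) completes the proof. ∎

The following fact is a consequence of [6, 10]. We include a short proof.

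LEMMA 3. *If $\rho_n(f)^{1/n}\to0$ for every $f$, then $\sigma(A)$ is totally disconnected.*

*Proof.* Let $\varepsilon>0$. By Baire's theorem there are a constant $c$ and a closed ball, of center $f_0$ and radius $\eta$, on which $\rho_n\le c\varepsilon^n$ for all $n$. If $A^ig\perp A^jf_0$ for $0\le i,j\le n$, then $\rho_n(f_0+\eta g)\ge\eta\rho_n(g)$. Lemma 2 gives $\kappa_n(A)\le c\varepsilon^n/\eta$. Hence $m_n(\sigma_e(A))^{1/n}\to0$.

For a nondegenerate continuum $\Gamma$, Bernstein's lemma gives $|p(0)|\le C^n\max_\Gamma|p|$ on $\Pi_n$, with $C$ independent of $n$. Thus $\sigma_e(A)$ contains no such continuum. Its complement is then connected, and the remaining points of $\sigma(A)$ are isolated. ∎

The main step is to show that a small change of $f$ makes GMRES behave, at a late iteration, as if it had been started afresh from a prescribed vector $g$, modulo $M$.

If $\phi\in\Pi_n$ and $\phi(0)\neq0$, the elements of $\Pi^1_{n+j}$ are exactly the polynomials $p\phi/\phi(0)+z^{j+1}s$ with $p\in\Pi_j^1$ and $s\in\Pi_{n-1}$. Therefore, for every $v\in H$,
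$$|\phi(0)|\,\rho_{n+j}(v)=\min_{p\in\Pi_j^1}\operatorname{dist}\big(p(A)\phi(A)v,\ A^{j+1}W^{(n)}(v)\big). \tag{2.3}$$
With $f$ and $M$ fixed, and for a seminorm $\nu$ on $\Pi_d$ with $\nu(1)>0$, we put
$$\delta_g(p)=\operatorname{dist}(p(A)g,M),\qquad \gamma(\nu)=\min_{p\in\Pi_d^1}\nu(p)/\nu(1).$$

LEMMA 4. *Let $N<\infty$, let $\phi$ be the minimal polynomial of $f$, and let $g=\phi(A)y$. If $\delta_g$ is a norm on $\Pi_d$, then $R_N(f+\varepsilon y)\to\gamma(\delta_g)$ as $\varepsilon\downarrow0$.*

*Proof.* We have $\phi(0)\ne0$ and $\phi(A)(f+\varepsilon y)=\varepsilon g$. The vectors $A^{j+1+i}(f+\varepsilon y)$, $0\le i<N$, converge to a basis of $M$. Apply (2.3) with $j=0$ and $j=d$, and use (2.2). ∎

LEMMA 5. *Let $E,F$ be disjoint spectral sets, $f\in H(E)$, $g\in H(F)$, and $N=\infty$. Let $n\to\infty$ along a sequence on which $h_n\to0$ and*
$$\tau(p)=\lim\|(I-P_n)p(A)t_{n+1}\|$$
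*exists for all $p\in\Pi_d$. If $\nu=(\tau^2+\delta_g^2)^{1/2}$ is a norm, there are $y_n\in H(F)$ such that $y_n\to0$ and $R_n(f+y_n)\to\gamma(\nu)$.*

*Proof.* Write $t_{j+1}=\psi_j(A)f$ with $\psi_j\in\Pi_j$, and let $S_n(z)=\sum_{j=0}^n|\psi_j(z)|^2$. Take a compact neighborhood $\Omega$ of $F\cup\{0\}$ disjoint from $E$, and let $c$ bound the resolvent of $A|_{H(E)}$ on $\Omega$.

For $z\in\Omega$, the $n$th GMRES residual of $f$ for the operator $(A-zI)|_{H(E)}$ has norm $S_n(z)^{-1/2}$. The shift does not change $h_n$, so (2.1) gives $S_{n-1}(z)\le c^2h_n^2S_n(z)$. As soon as $ch_n\le1/2$, it follows that
$$|s(z)|\le S_{n-1}(z)^{1/2}\|s(A)f\|\le2ch_n|\psi_n(z)|\,\|s(A)f\|,\qquad s\in\Pi_{n-1},\ z\in\Omega.$$
In particular $\psi_n$ has no zeros in $\Omega$, and we may define $y_n\in H(F)$ by $\psi_n(A)y_n=g$. The Cauchy integral for $(s/\psi_n)(A|_{H(F)})$, taken over a fixed contour in $\Omega$, yields
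$$\|s(A)y_n\|\le Ch_n\|s(A)f\|,\qquad s\in\Pi_{n-1}, \tag{2.4}$$
with $C$ independent of $n$ and $s$. The choice $s=1$ shows that $y_n\to0$.

Fix $j\le d$. Since $\|(I-P_n)AP_n\|=h_n$, we have $\|(I-P_n)A^{j+1}P_n\|=O(h_n)$. By (2.4) and the invertibility of $A$, the space $A^{j+1}W^{(n)}(f+y_n)$ eventually has dimension $n$, and its unit vectors lie within $O(h_n)$ of $W^{(n)}(f)$. The two spaces have equal finite dimension, so their orthogonal projections differ by $O(h_n)$ in norm.

Now use (2.3) with $\phi=\psi_n$ and $v=f+y_n$. For each fixed $p$ the distance on the right equals
$$\|(I-P_n)p(A)t_{n+1}+(I-P_n)p(A)g\|+o(1).$$
The first vector lies in $M$, and the second converges to the component of $p(A)g$ orthogonal to $M$. The distance therefore tends to $\nu(p)$. Taking $j=0$ and $j=d$, we conclude by (2.2). ∎

LEMMA 6. *Let $E,F$ be disjoint spectral sets, and let $f\in H(E)$ satisfy $\rho_n(f)^{1/n}\to0$ and $\rho_l(f)>0$. Let $0\neq g\in H(F)$ and $\gamma(\delta_g)>\theta\ge0$. Then there are arbitrarily small $y\in H(F)$ such that $R_n(f+y)>\theta$ for some $n>l$.*

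*Proof.* Since GMRES converges, $f\in AM$ and hence $AM=M$. Thus $\delta_g(z^jp)=0$ implies $\delta_g(p)=0$, and $\delta_g$ is a norm.

If $N<\infty$, then $N>l$ and the zeros of the minimal polynomial $\phi$ lie in $E$. Hence $g\in\phi(A)H(F)$, and Lemma 4 applies.

If $N=\infty$, then $\liminf h_n=0$ by (2.1). Along a suitable subsequence $h_n\to0$ and $\tau$ exists. Apply Lemma 5 with $tg$ in place of $g$. Since $\tau(1)=1$, we have
$$\gamma(\nu)\ge\frac{t\min_{\Pi^1_d}\delta_g}{(1+t^2\delta_g(1)^2)^{1/2}},$$
which exceeds $\theta$ for large $t$. ∎

Two observations will accompany each use of this lemma. First, $M\subset H(E)$, so $\operatorname{dist}(\cdot,M)$ is an equivalent Hilbert norm on $H(\sigma(A)\setminus E)$. The number $\gamma(\delta_g)$ is the relative residual of $g$ after $d$ steps of GMRES in this norm.

Second, the perturbations can be accumulated. Having obtained $R_{n_k}(f_k)>\theta_k$, surround $f_k$ by a closed ball of radius at most $1/k$ on which this inequality persists and which lies inside the previous ball. At the next step take $l=n_k$ and choose $f_{k+1}$ in the interior of the ball. The limit $f$ satisfies
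$$R_{n_k}(f)>\theta_k\quad\text{for all }k,\qquad n_1<n_2<\cdots. \tag{2.5}$$

THEOREM 1. *Assume that the root vectors of $A$ span a dense subspace, and that the eigenspaces of $A$, or those of $A^*$, are all finite dimensional. Then, for every $f$ in a dense $G_\delta$ subset of $H$,*
$$q_d(A,f)=q_d(A)=\min_{p\in\Pi_d^1}\|p(A)\|_e,\qquad d=1,2,\dots.$$
*In particular, GMRES converges q-superlinearly for every $f$ if and only if $A=\lambda I+K$ with $K$ compact.*

*Proof.* Let $V$ be a finite-dimensional subspace of $\ker(A-zI)^*$. By the density assumption there is a finite-dimensional invariant subspace $X$ whose orthogonal projection is injective on $V$. The image of $V$ is orthogonal to $(A-zI)X$, so $\dim V\le\dim\ker(A-zI)$. In either case, then, the eigenspaces of $A^*$ are finite dimensional. Consequently the closure of $\phi(A)H$ has finite codimension for every polynomial $\phi\ne0$.

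Fix $d$. By Lemma 1 we may assume $\kappa_d(A)>0$; let $0<\theta<\kappa_d(A)$. Every nonempty open set $U$ contains a vector $f\ne0$ with $N<\infty$. Let $\phi$ be its minimal polynomial, and apply Lemma 2 to
$$Y=\{g\in\overline{\phi(A)H}:A^jg\perp M,\ 0\le j\le d\}.$$
For $g\in Y$ we have $\delta_g(p)=\|p(A)g\|$. We thus obtain $g$ with $\gamma(\delta_g)>\theta$, and $\delta_g$ is a norm because $A$ is invertible. By (2.2) we may move $g$ into $\phi(A)H$ while retaining both properties. Lemma 4 gives a nonempty open set $U'\subset U$ on which $R_N>\theta$.

Since $\rho_N>0$ on $U'$, repeating the argument in $U'$ produces a larger index. Hence $\bigcup_{n\ge l}\{R_n>\theta\}$ is open and dense for every $l$. Intersect these sets over $l$, $d$, and rational $\theta$, and use Lemma 1. ∎

For a matrix, the worst residual after $d$ steps can be much smaller than $\min_{\Pi_d^1}\|p(A)\|$ [14]. Theorem 1 shows that, for the operators considered there, the asymptotic factors have no corresponding gap. We now drop the assumption on the root vectors.

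THEOREM 2. *If GMRES converges r-superlinearly for every $f$, then*
$$m_d(\sigma'(A))\le q_d(A)\le\kappa_d(A),$$
*with equality on the left when $A$ is normal. In particular, $q_d(A)=0$ implies that $\sigma(A)$ has at most $d$ accumulation points. For every normal $A$ this last condition is also sufficient for $q_d(A)=0$.*

*Proof.* By Lemma 3, $\sigma(A)$ is totally disconnected. Let $0<\theta<m_d(\sigma'(A))$; if there is no such $\theta$, the lower bound is trivial. By (2.2) there is a finite set $Z\subset\sigma'(A)$ with $m_d(Z)>\theta$. Take a nonempty spectral set $E$ disjoint from $Z$, and $0\ne f\in H(E)$.

Let $Y$ be the closure of the union of the spaces $H(F)$, where $F$ runs over the spectral sets disjoint from $E\cup Z$. Give $Y$ the norm $\operatorname{dist}(\cdot,M)$, and let $B=A|_Y$. The resolvents of $A$ leave $Y$ invariant, so $\sigma(B)\subset\sigma(A)$.

Each $F$ has empty interior and therefore consists of approximate eigenvalues of $A|_{H(F)}$. Thus $F\subset\sigma(B)$. These sets cover $\sigma(A)\setminus(E\cup Z)$, so every point of $Z$ is a nonisolated boundary point of $\sigma(B)$. Hence $Z\subset\sigma_e(B)$ and $\kappa_d(B)>\theta$.

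By Lemma 2 for $B$ and the continuity of $\rho_d$, one of the spaces $H(F)$ contains a vector $g$ with $\gamma(\delta_g)>\theta$. Apply Lemma 6. The perturbed vector lies in $H(E\cup F)$, and $E\cup F$ is again disjoint from $Z$. The construction can therefore be repeated, and (2.5) gives $q_d(A)\ge\theta$. This proves the lower bound, and the upper one is Lemma 1. The assertion on accumulation points follows because $q_d(A)=0$ implies r-superlinear convergence for every $f$.

Finally, let $A$ be any normal invertible operator, and let $f$ have $N=\infty$. The restriction $A_f$ of $A$ to the smallest reducing subspace containing $f$ has only simple eigenvalues. Hence $\sigma_e(A_f)\subset\sigma'(A)$. Lemma 1 and normality give
$$q_d(A,f)\le\kappa_d(A_f)=m_d(\sigma_e(A_f))\le m_d(\sigma'(A)).\qquad∎$$

It follows that the hypothesis of [9] is exactly the condition under which q-superlinear convergence is stable under small compact perturbations.

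COROLLARY. *The equality $q_d(A+C)=0$ holds for all compact $C$ of sufficiently small norm if and only if $p(A)$ is compact for some $p\in\Pi_d^1$.*

*Proof.* Sufficiency follows from Lemma 1. Conversely, Theorem 2 with $C=0$ shows that $\sigma(A)$ is countable. Thus $A-zI$ has index zero whenever it is semi-Fredholm.

By the Apostol–Foiaş–Voiculescu theorem on quasitriangularity [7, Chap. 6], an operator without negative semi-Fredholm indices becomes upper triangular in some orthonormal basis after an arbitrarily small compact perturbation $C$. We may also arrange that the diagonal entries are distinct. The eigenspaces of $(A+C)^*$ then have dimension at most one, since the eigenvalue determines the position of the first nonzero coordinate of an eigenvector. Theorem 1 gives $\kappa_d(A)=\kappa_d(A+C)=0$. ∎

THEOREM 3. *Assume that $q_1(A)=0$ and that $\sigma(A)$ is infinite. Let $\lambda$ be its accumulation point.*

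(i) *Every $\mu\in\sigma(A)\setminus\{\lambda\}$ is a pole of the resolvent. If $A$ is cyclic, then $\mu$ has finite algebraic multiplicity, and $\sigma_e(A)=\{\lambda\}$.*

(ii) *If $\alpha>0$ and $\sum_n(\|r_{n+1}\|/\|r_n\|)^\alpha<\infty$ for every $f$, then $\sum_{\mu\in\sigma(A)}|\mu-\lambda|^\alpha<\infty$, each point being counted once.*

*Proof.* Here $d=1$. Since $bp(a)-ap(b)=b-a$ for $p\in\Pi_1^1$,
$$m_1(\{a,b\})\ge|a-b|/(2\|A\|),\qquad a,b\in\sigma(A). \tag{2.6}$$

(i) Suppose that $f_0\in H(\{\mu\})$ has an infinite-dimensional Krylov space. Let $E\ni\mu$ be a finite subset of $\sigma(A)\setminus\{\lambda\}$, and let $f\in H(E)$ have component $f_0$ in $H(\{\mu\})$. For this $f$ we have $N=\infty$ and $h_n\to0$. Moreover, $\sigma(A|_M)\subset E$, and the Riesz projection of $A|_M$ at $\mu$ has infinite rank.

We claim that a subsequence of $\langle At_n,t_n\rangle$ tends to $\mu$. Let $U_k$ be obtained from the Hessenberg matrix of $A|_M$ by replacing the subdiagonal entries $h_n$, $n\ge k$, by zero. Then $U_k\to A|_M$ in norm. Given a small circle around $\mu$, the corresponding Riesz projection of $U_k$ therefore has infinite rank for some $k$. The spaces $W^{(n)}$, $n\ge k$, are invariant under $U_k$ and have dense union in $M$. Hence the number of eigenvalues of $U_k|_{W^{(n)}}$ inside the circle, counted with multiplicity, is unbounded. Apart from at most $k$ of them, these eigenvalues are diagonal entries $\langle At_j,t_j\rangle$. The claim follows.

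Along the indices with $\langle At_{n+1},t_{n+1}\rangle\to\mu$, the seminorm in Lemma 5 is $\tau(p)=|p(\mu)|$. Choose $b\in\sigma(A)\setminus(E\cup\{\lambda\})$ and approximate eigenvectors $g\in H(\{b\})$ with $\delta_g(1)=1$. As $(A-bI)g\to0$, the seminorm $\nu$ tends to the norm $(|p(\mu)|^2+|p(b)|^2)^{1/2}$. By (2.6), the value of $\gamma$ for this norm is at least $|\mu-b|/(2\sqrt2\|A\|)$. By (2.2), some $g$ gives a norm $\nu$ with
$$\gamma(\nu)>\theta:=\operatorname{dist}(\mu,\sigma(A)\setminus\{\mu\})/(3\|A\|).$$
Lemma 5 gives arbitrarily small $y\in H(\{b\})$ and arbitrarily large $n$ with $R_n(f+y)>\theta$. The component $f_0$ is unchanged, so we can repeat the construction. Then (2.5) contradicts $q_1(A)=0$.

Thus $H(\{\mu\})=\bigcup_j\ker(A-\mu I)^j$. By Baire's theorem it equals one of these kernels, so $\mu$ is a pole. If $A$ is cyclic, then so is its restriction to $H(\{\mu\})$, and this space is finite dimensional.

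(ii) Suppose that the sum diverges. Set aside an infinite subset of $\sigma(A)\setminus\{\lambda\}$ over which it converges, and list the remaining points other than $\lambda$ as $a_0,a_1,\dots$. From the subset choose distinct points $b_k$ with $|b_k-\lambda|\le|a_k-\lambda|/2$.

The theorem of Asplund and Pták [2] states that, for every bounded operator $B$ on a Hilbert space,
$$\sup_{\|g\|=1}\ \min_{t\in\mathbb C}\|g-tBg\|=\min_{t\in\mathbb C}\|I-tB\|.$$
The right side is at least $m_1(\sigma(B))$. Start from $0\ne f\in H(\{a_0\})$. At step $k\ge1$, apply this theorem to $A$ on $H(\{a_k,b_k\})$ with the current norm $\operatorname{dist}(\cdot,M)$. By (2.6) there is $g$ with $\gamma(\delta_g)>\theta_k:=|a_k-\lambda|/(5\|A\|)$. Lemma 6 and (2.5) now produce a vector $f$ with $\sum_nR_n(f)^\alpha\ge\sum_k\theta_k^\alpha=\infty$, a contradiction. ∎

## 3. Superlinear convergence without compactness.

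Finite termination gives trivial noncompact examples, such as $I\oplus2I$. We exclude them by requiring a cyclic operator. The first construction shows that Theorem 3(i) has no analogue for a finite spectrum. It relies on a classical property of weighted shifts, their strict cyclicity (see [13]), which we prove in the form needed.

LEMMA 7. *Let $Se_j=w_je_{j+1}$, $j\ge0$, on $\ell^2$, with positive, decreasing, square summable weights. If $x\in\ell^2$ and $x_0\ne0$, there is a bounded invertible operator $G$ with $GS=SG$ and $Ge_0=x$.*

*Proof.* Put $Ge_j=S^jx/(w_0\cdots w_{j-1})$. Monotonicity gives $\|Ge_j-x_0e_j\|\le\|x\|w_j/w_0$. Thus $G-x_0I$ is Hilbert–Schmidt and strictly lower triangular. Hence $G$ is injective, and it is invertible by the Fredholm alternative. The other properties follow from the definition. ∎

THEOREM 4. *Let $\lambda_0,\dots,\lambda_{m-1}$ be distinct nonzero numbers, extended periodically, and let $\beta_i=\exp(-i^3)$. Define $A$ on $\ell^2$ by*
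$$Ae_i=\lambda_ie_i+(\beta_{i+m}/\beta_i)e_{i+m},\qquad i\ge0.$$
*Then $A$ is cyclic, $\sigma(A)=\sigma_e(A)=\{\lambda_0,\dots,\lambda_{m-1}\}$, and for every $f\neq0$*
$$0<\|r_{n+1}\|/\|r_n\|=O(\exp(-n^2)).$$

*Proof.* Splitting the indices modulo $m$, we see that $A$ is a direct sum of operators $\lambda_iI+S_i$, where the $S_i$ are compact quasinilpotent shifts as in Lemma 7. This gives the spectra. By Runge's theorem the projections on the summands are limits of polynomials in $A$, so $e_0+\dots+e_{m-1}$ is a cyclic vector.

Let $f\ne0$. In each residue class on which $f$ does not vanish, take the first index $i$ with $f_i\ne0$. Let $f^*=\sum\beta_ie_i$, the sum being over these indices. By Lemma 7, on the closed span of the corresponding vectors $e_{i+jm}$, $j\ge0$, there is an invertible operator which commutes with $A$ and maps $f^*$ to $f$. Thus $\rho_n(f)$ and $\rho_n(f^*)$ agree up to factors independent of $n$.

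The coordinate of $p(A)f^*$ with index $i+jm$ is $\beta_{i+jm}\,p^{(j)}(\lambda_i)/j!$. Arrange these indices as $i_0<i_1<\cdots$, and let $\omega_n(z)=\prod_{k<n}(z-\lambda_{i_k})$. The polynomial $\omega_n/\omega_n(0)$ annihilates the first $n$ of these coordinates, and its Taylor coefficients at the $\lambda_i$ grow at most exponentially in $n$. Hence $\rho_n(f^*)\le c^{n+1}\beta_{i_n}$ for a constant $c$.

Conversely, for $p\in\Pi_n^1$ the residue theorem gives
$$\frac1{\omega_{n+1}(0)}=-\sum_{i<m}\operatorname{Res}_{z=\lambda_i}\frac{p(z)}{z\,\omega_{n+1}(z)}.$$
In each residue replace $p$ by its Taylor polynomial of degree less than the multiplicity of $\lambda_i$ in $\omega_{n+1}$, and integrate over a small fixed circle. After enlarging $c$, we find that one of the Taylor coefficients belonging to $i_0,\dots,i_n$ has modulus at least $c^{-n-1}$. Hence $\rho_n(f^*)\ge c^{-n-1}\beta_{i_n}$.

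Since $i_n\ge n$, we obtain $\rho_{n+1}(f^*)/\rho_n(f^*)\le c^{2n+3}\exp(-3n^2)$. ∎

In the second construction the essential spectrum is a single point, and every spectrum allowed by Theorem 2 for $d=1$ occurs.

LEMMA 8. *Let $\Delta\ni0$ be a compact set with no accumulation point other than $0$, and let $\eta>0$. There is a set $\mathcal U$ of polynomials, with bounded degrees and bounded coefficients, having the following property. For every polynomial $u$ with $u(0)=1$ there is $\tilde u\in\mathcal U$ such that $\tilde u(0)=1$, $\deg\tilde u\le\deg u$, and*
$$|z\tilde u(z)|\le|zu(z)|+\eta,\qquad z\in\Delta.$$

*Proof.* Take a small circle around $0$ which misses $\Delta$. By Runge's theorem, approximate on $\Delta$ the function equal to $1$ inside the circle and $0$ outside. After normalization this gives a polynomial $u^*$, of degree $l$ say, with $u^*(0)=1$ and $|zu^*(z)|\le\eta$ on $\Delta$. If $\deg u\ge l$, take $\tilde u=u^*$.

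Otherwise write $u=\prod(1-z/\zeta_j)$ and delete the factors with $|\zeta_j|<\varepsilon:=3^{-l}\eta/2$. For $|z|\ge2\varepsilon$ the deleted factors have modulus at least one, so $|\tilde u(z)|\le|u(z)|$. For $|z|<2\varepsilon$ we have $|z\tilde u(z)|\le2\varepsilon3^l=\eta$. The coefficients of $\tilde u$ are bounded by $(1+1/\varepsilon)^l$. ∎

THEOREM 5. *Let $\Sigma\subset\mathbb C\setminus\{0\}$ be a nonempty compact set with at most one accumulation point. There is a cyclic operator $A$ with $\sigma(A)=\Sigma$ such that GMRES converges q-superlinearly for every $f$, although $A-\mu I$ is not compact for any $\mu$.*

*Proof.* Let $\lambda$ be the accumulation point of $\Sigma$, or any of its points if $\Sigma$ is finite. Put $\Delta=\Sigma-\lambda$. Let $D$ be the compact diagonal operator whose entries are the nonzero points of $\Delta$, each taken once; its space may be finite dimensional or trivial. On $\ell^2$, with basis $e_1,e_2,\dots$, define
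$$Te_{2k-1}=e_{2k},\qquad Te_{2k}=a_ke_{2k+1}+b_ke_{2k+2},\qquad k\ge1.$$
The numbers $1/2=a_0\ge b_1\ge a_1\ge b_2\ge\cdots>0$ will be chosen below and will tend to zero. We set $L=T\oplus D$ and $A=\lambda I+L$. The operators $A$ and $L$ have the same Krylov spaces and the same $h_n$.

Write $T=J+C$, where $Je_{2k-1}=e_{2k}$ and $Je_{2k}=0$. Then $C$ is compact, $\|T\|\le2$, and $T^2=JC+CT$. The compact operator $T^2$ is strictly lower triangular, so $\sigma(T)=\{0\}$ and $\sigma(A)=\Sigma$. Since $\langle(A-\mu I)e_{2k-1},e_{2k}\rangle=1$, no $A-\mu I$ is compact. If $Q_k$ is the projection on the coordinates with index greater than $2k$, then $Q_kJ=JQ_k$ and $\|Q_kC\|\le\sqrt2\,b_k$. Hence
$$\|Q_kT^2\|\le5b_k. \tag{3.1}$$

*Choice of $b_k$.* Let $\mathcal F_k$ consist of the vectors $f=x\oplus y$ with $\|f\|\le k$ such that the first nonzero coordinate of $x$ equals $1$ and has index $i\le k$. For such a vector put $m=2k+1-i$, so that $2\le m\le2k$.

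The first nonzero coordinate of $T^jx$ has index $i+j$. For $j<m$ its value lies between $\pi_k:=a_1\cdots a_{k-1}$ and $1$. Let $\Lambda=\max(2,\|D\|)$. Forward substitution gives a constant $c_k\ge1$, depending only on $k$, $\Lambda$, and $\pi_k$, such that
$$k\sum_{j<m}|p_j|\Lambda^j\le c_k\|(I-Q_k)p(T)x\| \tag{3.2}$$
for all $f\in\mathcal F_k$ and all polynomials $p=\sum p_jz^j$. We take $b_k=\min(a_{k-1},1/(kc_k))$.

This choice makes $A$ cyclic. Given a finitely supported $w\in\ell^2$, for large $k$ there is $p\in\Pi_{2k-1}$ with $(I-Q_k)p(T)e_1=w$. Since $Q_ke_1=Q_kTe_1=0$, (3.1) and (3.2) give $\|p(T)e_1-w\|\le5b_kc_k\|w\|\to0$. Thus $e_1$ is cyclic for $T$. The Riesz projections of $L$ at the nonzero points of $\Delta$ are limits of polynomials in $L$. Therefore $e_1\oplus y$ is cyclic whenever no coordinate of $y$ vanishes.

*Choice of $a_k$.* We show that, if $a_k$ is small enough, the following holds for all $f\in\mathcal F_k$ and all $n$, whatever the later parameters are. If $p\in\Pi_{n-1}$, $p(0)=0$, and $\|p(L)f\|\le1$, then
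$$|\langle p(L)f,e_{2k+1}\rangle|\ \operatorname{dist}(e_{2k+2},W^{(n)}(f))\le2^{-k}. \tag{3.3}$$
Both factors are at most one. We may therefore assume that the first exceeds $2^{-k}$, and prove that the second does not.

Write $p=s+z^mv$ with $\deg s<m$, and let $\xi=\langle T^{m-1}x,e_{2k}\rangle\in[\pi_k,1]$. For every $w$ we have $\langle Tw,e_{2k+1}\rangle=a_k\langle w,e_{2k}\rangle$. Using $s(0)=0$ and (3.2), we obtain
$$|\langle s(T)x,e_{2k+1}\rangle|\le a_kc_k,\qquad \langle T^mv(T)x,e_{2k+1}\rangle=a_k\xi v(0).$$
We require $a_kc_k\le2^{-k-1}$, so that $|v(0)|\ge2^{-k-1}/a_k$. By (3.2) again, $\|D^mv(D)y\|\le1+c_k$. Apply Lemma 8 to $u=v/v(0)$, with $\eta=2^{-k-1}b_k\pi_k/(k\Lambda^{2k})$. The vector $L^m\tilde u(L)f$ belongs to $W^{(n)}(f)$, and its second component satisfies
$$\|D^m\tilde u(D)y\|\le2^{k+1}(1+c_k)a_k+2^{-k-1}b_k\pi_k.$$

Its first component is $T^2x'$, where $x'=T^{m-2}\tilde u(T)x$. By Lemma 8, $\|x'\|$ has a bound that does not depend on $f$, $p$, $n$, $a_k$, or the later parameters. The first nonzero coordinate of $x'$ is $x'_{2k-1}=\xi$. Hence the first $2k$ coordinates of $T^2x'$ vanish, and the next two are $a_k\xi$ and $b_k\xi+a_kx'_{2k}$. By (3.1), the remaining part has norm at most $5b_{k+1}\|x'\|\le5a_k\|x'\|$. Altogether,
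$$\|L^m\tilde u(L)f-b_k\xi e_{2k+2}\|\le c_k'a_k+2^{-k-1}b_k\pi_k,$$
where $c_k'$ depends only on $k$, $\Delta$, and the parameters already chosen. We also require $c_k'a_k\le2^{-k-1}b_k\pi_k$ and $0<a_k\le b_k$. Division by $b_k\xi$ then proves (3.3).

*Convergence.* Let $f=x\oplus y\neq0$. If $x=0$, the iteration involves only $\lambda I+D$, and [9, Theorem 1] applies. Otherwise $N=\infty$, and after scaling $f\in\mathcal F_k$ for all $k\ge k_0$.

Write $t_n=\psi_{n-1}(L)f$ with $\psi_{n-1}\in\Pi_{n-1}$. If $i$ is the index of the first nonzero coordinate of $x$, then $\psi_{n-1}(0)=\langle t_n,e_i\rangle\to0$. Thus $t_n'=t_n-\psi_{n-1}(0)f$ tends weakly to zero, and $\|t_n-t_n'\|\to0$. For large $n$, (3.3) applies to $t_n'/2$ for all $k\ge k_0$.

For each $l\ge k_0$ the operator $L-\sum_{k\ge l}\langle\,\cdot\,,e_{2k+1}\rangle e_{2k+2}$ is compact. Consequently
$$\limsup_{n\to\infty}h_n=\limsup_{n\to\infty}\operatorname{dist}(Lt_n',W^{(n)})\le\sum_{k\ge l}2^{1-k}.$$
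Letting $l\to\infty$ we obtain $h_n\to0$, and (2.1) gives the q-superlinear convergence. ∎
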